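\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CE}{\mathcal E}
\newcommand{\x}{\mathbf x}
\newcommand{\Rt}{\widetilde R}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the uniform two-level bound for Mimetic Finite Difference discretizations of elliptic problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Antonietti, Verani and Zikatanov that their two-level method is a uniform preconditioner for mimetic discretizations of diffusion problems. The setting is theirs: a regular planar mesh of convex polygons is refined once, the coefficient is bounded above and below, and the coarse operator is a sparse graph Laplacian. Of their hypotheses on the smoother we keep a single inequality, the standard smoothing property. The proof consists of one norm equivalence on a coarse polygon and the completion of a square.
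\end{abstract}

\section{Introduction}

The nodal mimetic finite difference (MFD) method \cite{BBL} discretizes diffusion problems on polygonal meshes. Antonietti, Verani and Zikatanov \cite{AVZ} designed a two-level solver for it in which the Galerkin coarse matrix is replaced by a sparser graph Laplacian. Their main result \cite[Theorem~3.5]{AVZ} bounds the condition number of the preconditioned system independently of the mesh size. The coarse correction in this method is not a projection, and it may increase the energy of the error.

Two routes to such a bound are available. The one taken in \cite{AVZ} starts from a representation of the preconditioner as a minimum over the coarse space \cite[Theorem~3.15]{Vas}. It then needs five estimates: an approximation property, the stability of interpolation, two inequalities for the smoother, and the equivalence of the two coarse matrices. The other route first treats the Galerkin method, by the argument of Ruge and St\"uben \cite{RS} or by the two-grid identity of \cite{FVZ}. It then changes the coarse matrix by a perturbation theorem, such as those of Notay \cite{Not} or of Xu and Zhang \cite{XZ1,XZ2}. The approximation property and the equivalence of the coarse matrices must again be supplied.

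The purpose of this note is to prove the theorem without a minimum principle, a Galerkin method or a perturbation step. Let $A$ be the fine matrix, $B$ the preconditioner, $S$ the error propagator of the smoother, and $S^*$ its adjoint in the energy inner product. Let $C$ be the sum of the symmetrized smoother and the coarse solver. Completing a square gives
\begin{equation}\label{eq:intro}
B^{-1}A=(I-SS^*)^2+S\,CA\,S^* .
\end{equation}
If $CA$ is comparable to the identity, then the right side is comparable to $(I-SS^*)^2+SS^*$. For a convergent smoother the spectrum of this operator lies in $[3/4,1]$. The comparison for $CA$ follows from the smoothing property and from the fact that two quadratic forms attached to a coarse polygon have the same kernel. We work under the mesh and coefficient hypotheses of \cite{AVZ} and require less of the smoother: Assumption~2 of \cite{AVZ} and one half of its Assumption~3 are dropped.

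Both steps have antecedents. The elementwise analysis of a two-level hierarchical basis is due to Bank and Dupont \cite{BD} and to Axelsson and Gustafsson \cite{AG}. A local equivalence of norms is also how \cite{AVZ} compares the two coarse matrices. That an additive method controls its multiplicative counterpart is a classical principle; see \cite{BM} for two orthogonal projections, and \cite{GO,CXZ,Bre} for general subspace corrections. Our contribution is to reduce this passage to the identity \eqref{eq:intro}, which asks for no scaling of the coarse solver, and to obtain all the information about the two meshes from one lemma. We know of no earlier source for \eqref{eq:intro}, although it is elementary enough to have been noticed before.

Section~\ref{sec:mfd} describes the meshes and the discretization. Section~\ref{sec:two} defines the preconditioner; the proof of the bound is Lemma~\ref{lm:split} and Theorem~\ref{th:main} there.

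\section{Model problem and its discretization}\label{sec:mfd}

On a bounded Lipschitz polygon $\Omega\subset\R^2$ we consider
\[
-\operatorname{div}(\kappa\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\]
where $0<\kappa_\star\le\kappa\le\kappa^\star$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a symmetric positive definite (SPD) matrix $Y$ we set $(u,v)_Y=(Yu,v)$ and $\|v\|_Y^2=(v,v)_Y$. Inequalities between symmetric matrices are inequalities between their quadratic forms. The symbols $\lesssim$ and $\eqsim$ hide constants that depend only on $\kappa_\star$, $\kappa^\star$ and the constants in (M1), (M2) and Assumptions~\ref{as:coarse} and~\ref{as:smooth} below.

\subsection{Coarse and fine partitions}

Let $\Omega_H$ be a conforming partition of $\Omega$ into convex polygons. An element $E$ has $n_E$ vertices, diameter $H_E$ and area $|E|$. From the mesh regularity assumed in \cite{BBL,AVZ} we retain two properties.
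\begin{itemize}
\item[(M1)] The numbers $n_E$ are uniformly bounded.
\item[(M2)] $H_E^2\lesssim|E|$, and $H_E\lesssim|e|$ for every edge $e$ of $E$.
\end{itemize}
The \emph{center} $\x_E$ of $E$ is the average of its vertices. Joining $\x_E$ to the midpoints of the edges cuts $E$ into $n_E$ quadrilaterals, and these form the fine partition $\Omega_h$. The midpoints and centers are called the \emph{new} vertices. The sets of coarse and fine edges are $\CE_H$ and $\CE_h$. The coefficient takes a constant value $\kappa_K$ on each $K\in\Omega_h$.

A fine element $K\subset E$, its diameter $h_K$ and each of its edges $e$ satisfy
\begin{equation}\label{eq:shape}
|e|\eqsim h_K\eqsim H_E,\qquad |K|\eqsim H_E^2 .
\end{equation}
Indeed, the distance to the line through an edge of $E$ is affine and nonnegative on $E$, and it is at least $|E|/H_E$ at some vertex. At $\x_E$ it is therefore at least $|E|/(n_EH_E)\gtrsim H_E$. This bounds from below the edges issuing from $\x_E$, and also the height of the triangle in $K$ with apex $\x_E$ over half a coarse edge. The other bounds follow from (M2) and $K\subset E$.

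\subsection{The mimetic form and its graph Laplacian}

Let $V_h$ and $V_H$ be the spaces of real functions on the fine and on the coarse vertices that vanish on $\partial\Omega$. We identify such a function with the vector of its interior values, and denote by $\delta_e(v)$ the difference of its values at the ends of an edge $e$. The preconditioner of \cite{AVZ} is built for the SPD matrix $A$ given by
\begin{equation}\label{eq:A}
(Av,v)=\sum_{e\in\CE_h}a_e\,\delta_e(v)^2,\qquad
a_e=\sum_{K:\,e\subset\partial K}\kappa_K\frac{|K|}{|e|^2}.
\end{equation}
By \eqref{eq:shape} we have $a_e\eqsim1$.

The MFD matrix $A_h$ is assembled from local forms. For $K\in\Omega_h$, let $z\in\R^4$ list the vertex values in cyclic order. Let $\nu_i$ be the outer unit normal on the edge $e_i$ joining vertices $i$ and $i+1$, and let $d_1,d_2$ be the lengths of the diagonals. Let $\pi$ be the orthogonal projection of $\R^4$ onto the vertex values of affine functions. The local form of \cite[(4)]{AVZ} reads
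\[
a_h^K(z,z)=\kappa_K|K|\,|g(z)|^2+\kappa_K\frac{d_1^2+d_2^2}{2|K|}\,\|z-\pi z\|^2,
\qquad g(z)=\frac1{|K|}\sum_{i=1}^4\frac{z_i+z_{i+1}}2\,|e_i|\,\nu_i .
\]
The next statement is \cite[Lemma~2.2]{AVZ}. It serves only to carry the final bound from $A$ to $A_h$. We include the standard argument for completeness.

\begin{lemma}\label{lm:mfd}
$A_h\eqsim A$.
\end{lemma}

\begin{proof}
Since $2|K|\le d_1d_2\le h_K^2$, \eqref{eq:shape} gives $a_h^K(z,z)\eqsim\kappa_K\,q(z)$, where
\[
q(z)=h_K^2|g(z)|^2+\|z-\pi z\|^2 .
\]
It also gives $h_K|g(z)|\lesssim\|z\|$. By the divergence theorem, $g$ maps the vertex values of an affine function to its gradient. Let $|z|_*$ be the distance of $z$ from the constant vectors, so that $|z|_*^2\eqsim\sum_i(z_{i+1}-z_i)^2$. We have $q(z)\lesssim\|z\|^2$, and adding a constant to $z$ does not change $q(z)$. Hence $q(z)\lesssim|z|_*^2$. Conversely, using $g(\pi z)=g(z)-g(z-\pi z)$,
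\[
|z|_*\le|\pi z|_*+\|z-\pi z\|\lesssim h_K|g(\pi z)|+\|z-\pi z\|\lesssim h_K|g(z)|+\|z-\pi z\|.
\]
Thus $a_h^K(z,z)\eqsim\kappa_K\sum_i(z_{i+1}-z_i)^2$, and we sum over $K$.
\end{proof}

\section{The two-level preconditioner}\label{sec:two}

The prolongation $P:V_H\to V_h$ keeps the values at the coarse vertices. It assigns to a midpoint the mean of the two endpoint values, and to $\x_E$ the mean of the values at the vertices of $E$. The coarse matrix $B_H$ is defined by
\[
(B_Hy,y)=\sum_{e\in\CE_H}a_{e,H}\,\delta_e(y)^2,\qquad y\in V_H .
\]

\begin{assumption}\label{as:coarse}
The coarse weights satisfy $a_{e,H}\eqsim1$.
\end{assumption}

This holds for both choices analyzed in \cite{AVZ}, namely $a_{e,H}=1$ and the mean of the weights in \eqref{eq:A} of the two halves of $e$.

Given a smoother $R$, one step of the method \cite[Algorithm~2]{AVZ} for $Au=f$ performs three updates in turn:
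\[
u\leftarrow u+R^T(f-Au),\qquad
u\leftarrow u+PB_H^{-1}P^T(f-Au),\qquad
u\leftarrow u+R(f-Au).
\]
(In \cite{AVZ} the space $V_H$ is identified with its image under $P$, and $PB_H^{-1}P^T$ is written $B_H^{-1}Q_H$.) Put $S=I-RA$. Its adjoint for $(\cdot,\cdot)_A$ is $S^*=I-R^TA$. The preconditioner is defined through the error propagator of the step:
\begin{equation}\label{eq:B}
I-B^{-1}A=S\,(I-PB_H^{-1}P^TA)\,S^* .
\end{equation}
The symmetrized smoother $\Rt=R+R^T-R^TAR$ satisfies
\begin{equation}\label{eq:Rt}
\Rt A=I-S^*S,\qquad\text{hence}\qquad(\Rt Aw,Aw)=\|w\|_A^2-\|Sw\|_A^2 .
\end{equation}
In particular $\Rt\le A^{-1}$. Let $D$ be the diagonal of $A$.

\begin{assumption}\label{as:smooth}
The smoother satisfies $D^{-1}\lesssim\Rt$.
\end{assumption}

This is the smoothing property of \cite{RS}. It is one half of the hypothesis $\Rt^{-1}\eqsim D$ made in \cite[Assumption~3]{AVZ}. By \eqref{eq:Rt} it implies $\|S\|_A\le1$.

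\subsection{Spectral equivalence}

Let $J$ extend by zero a vector of values at the interior new vertices to an element of $V_h$. Let $D_J=J^TDJ$ be the corresponding block of $D$.

\begin{lemma}\label{lm:split}
Under \textup{(M1)}, \textup{(M2)} and Assumption~\ref{as:coarse},
\[
A^{-1}\eqsim JD_J^{-1}J^T+PB_H^{-1}P^T .
\]
\end{lemma}

\begin{proof}
Every $v\in V_h$ is uniquely of the form $v=Jz+Py$: the vector $y$ lists the values of $v$ at the coarse vertices, and $z$ those of $v-Py$ at the new ones. So the matrix $W=[\,J\ \ P\,]$ is invertible.

Fix a coarse element $E$ with $n$ vertices. Let $y_i$, $m_i$ (indices modulo $n$) and $c$ be the values of $v$ at its vertices, midpoints and center. Consider
\begin{align*}
F_E&=\sum_{i=1}^n\Big[(m_i-y_i)^2+(m_i-y_{i+1})^2+(m_i-c)^2\Big],\\
G_E&=\sum_{i=1}^n\Big(m_i-\frac{y_i+y_{i+1}}2\Big)^2+\Big(c-\frac1n\sum_{i=1}^ny_i\Big)^2+\sum_{i=1}^n(y_{i+1}-y_i)^2 .
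\end{align*}
These quadratic forms on $\R^{2n+1}$ depend only on $n$, and each vanishes exactly when all $2n+1$ values are equal. They are thus squares of norms on the same finite-dimensional quotient space. Only finitely many $n$ occur, so $F_E\eqsim G_E$ uniformly in $E$.

Now sum over $E$. Every fine edge, coarse edge and new vertex is counted once or twice, and all the weights are comparable to $1$. Moreover $D_J\eqsim I$, because a new vertex lies on at most $\max(4,n_E)$ fine edges. We obtain
\begin{equation}\label{eq:split}
\|Jz+Py\|_A^2\eqsim\|z\|_{D_J}^2+\|y\|_{B_H}^2,
\end{equation}
that is, $W^TAW\eqsim\diag(D_J,B_H)$. Inversion preserves the equivalence of SPD matrices, so $A^{-1}\eqsim W\diag(D_J^{-1},B_H^{-1})\,W^T$.
\end{proof}

We can now prove \cite[Theorem~3.5]{AVZ}.

\begin{theorem}\label{th:main}
Under \textup{(M1)}, \textup{(M2)} and Assumptions~\ref{as:coarse} and~\ref{as:smooth}, the preconditioner defined by \eqref{eq:B} is SPD and $B\eqsim A$. Consequently the spectral condition numbers satisfy
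\[
\cond(B^{-1}A)\lesssim1,\qquad \cond(B^{-1}A_h)\lesssim1 .
\]
\end{theorem}

\begin{proof}
Let $C=\Rt+PB_H^{-1}P^T$. Since $JD_J^{-1}J^T\le D^{-1}\lesssim\Rt$, Lemma~\ref{lm:split} gives $A^{-1}\lesssim C$. Since $\Rt\le A^{-1}$, the same lemma gives $C\lesssim A^{-1}$.

Let $X=SS^*$. By \eqref{eq:Rt} we have $PB_H^{-1}P^TA=CA-I+S^*S$, and \eqref{eq:B} becomes
\[
B^{-1}A=I-S\,(2I-S^*S-CA)\,S^*=(I-X)^2+S\,CA\,S^* .
\]
The right side is self-adjoint for $(\cdot,\cdot)_A$, so $B^{-1}$ is symmetric. For $v\in V_h$ and $w=S^*v$, the equivalence $C\eqsim A^{-1}$ yields
\begin{align*}
(B^{-1}Av,Av)&=\|(I-X)v\|_A^2+(CAw,Aw)\\
&\eqsim\|(I-X)v\|_A^2+\|w\|_A^2=\big((I-X+X^2)v,v\big)_A .
\end{align*}
The operator $X$ is self-adjoint for $(\cdot,\cdot)_A$, and its spectrum lies in $[0,1]$ because $\|S\|_A\le1$. On this interval $\frac34\le1-t+t^2\le1$. Hence $B^{-1}\eqsim A^{-1}$. The statement for $A_h$ follows from Lemma~\ref{lm:mfd}.
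\end{proof}

The remarks below treat the variants of the method that appear in \cite{AVZ}. None of them is needed for the theorem.

\begin{remark}[Galerkin coarse matrix]
The proof uses $B_H$ only through Lemma~\ref{lm:split}, so $B_H$ may be replaced by any equivalent SPD matrix. Taking $z=0$ in \eqref{eq:split} shows that $P^TAP$ is one. For this choice the middle factor in \eqref{eq:B} is an $A$-orthogonal projection. Then $\|I-B^{-1}A\|_A=1-\lambda_{\min}(B^{-1}A)$ is bounded away from $1$, and the iteration itself converges uniformly.
\end{remark}

\begin{remark}[Several smoothing steps]
Using $\nu$ steps on each side replaces $S$ by $S^\nu$. Since $\|S^\nu w\|_A\le\|Sw\|_A$, \eqref{eq:Rt} shows that Assumption~\ref{as:smooth} persists with the same constant.
\end{remark}

\begin{remark}[Coefficient jumps]
Suppose that $\kappa$ equals a constant $\kappa_E$ on each coarse element, and take the averaged coarse weights. Then $a_e$, $a_{e,H}$ and the diagonal entries of $D_J$ are each comparable to the sum of $\kappa_E$ over the coarse elements containing the edge or vertex in question. Multiplying $F_E\eqsim G_E$ by $\kappa_E$ before summing gives \eqref{eq:split} with constants free of $\kappa_\star$ and $\kappa^\star$. The bound on $\cond(B^{-1}A)$ is then free of them too, provided that the constant in Assumption~\ref{as:smooth} is.
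\end{remark}

\begin{remark}[Order of the smoothers]
We have followed the algorithm of \cite{AVZ} and its error propagator. The representation \cite[(23)]{AVZ} corresponds instead to exchanging $R$ and $R^T$. Theorem~\ref{th:main} applies to that order when Assumption~\ref{as:smooth} holds for $\overline R=R+R^T-RAR^T$, which is also denoted by $\Rt$ in \cite{AVZ}.

The two conditions are equivalent if $R$ is invertible and $D_R=R^{-1}+R^{-T}-A$ satisfies $D_R\eqsim D$. (One of these two inequalities is \cite[Assumption~2]{AVZ}, and the other is used in the proof of \cite[Lemma~3.3(iii)]{AVZ}.) Indeed, $\Rt=R^TD_RR$ and $\overline R=RD_RR^T$. Either condition therefore says that the least singular value of $D^{1/2}RD^{1/2}$ is bounded away from zero.
\end{remark}

\section{Conclusions}

On regular meshes of convex polygons, and for any smoother with the standard smoothing property, the uniform bound of \cite{AVZ} follows from Lemma~\ref{lm:split} and the identity \eqref{eq:intro}. The second step is purely algebraic. If $\|S\|_A\le1$ and $c_0A^{-1}\le C\le c_1A^{-1}$ with $0<c_0\le1\le c_1$, it places the spectrum of $B^{-1}A$ in $[\frac34c_0,c_1]$, whatever the prolongation and the SPD coarse matrix.

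\end{document}
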